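# Generic Templates and Point Pattern Matching: The Exponent Is One Third of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, asymptotically in the dimension, how often a typical rigid pattern can occur among $n$ points of $\mathbb{R}^d$. A regular simplex can occur on the order of $n^{\lfloor d/2\rfloor}$ times, and the best published upper bound for all patterns is $n^{3d/4+O(1)}$. We prove that a *generic* template has at most $n^{d/3+o(d)}$ congruent or similar copies in *every* scene, and that the constant $1/3$ is best possible. More generally, the exponent is at most $(d+\delta)/3+o(d)$, where $\delta$ measures how far the rank of the template's Gram matrix can be lowered by a correction with few parameters. This dependence on $\delta$ is sharp for $0\le\delta\le d/2$. As a consequence, exact inference in the $k$-tree model of Caetano, Caelli, Schuurmans, and Barone, whose tables have $n^{d+2}$ entries, takes time $n^{d/3+o(d)}$ per template point for almost every template.

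**Index Terms**—Point pattern matching, congruent simplices, graphical models, incidence bounds, matrix rigidity.

## 1 Introduction

A rigid pattern is located by finding the images of a few reference points. Caetano et al. [1] expressed this fact as a graphical model of small clique size, which gives an exact matching algorithm in every dimension. Almost all entries in the tables of that model are zero. Here, we ask how many can be nonzero when the template is typical and the scene is chosen by an adversary.

### 1.1 Problem Description and Related Problems

Let $\mathcal T$ be a *template* of $T$ points and $\mathcal S$ a *scene* of $n$ points in $\mathbb{R}^d$. A *match* is a distance-preserving map $\mathcal T\to\mathcal S$. Let $N(\mathcal T,n)$ be the largest number of matches over all scenes of size $n$.

A *base* of $\mathcal T$ is an affinely independent subset with the same affine hull. We call $\mathcal T$ *generic* if the squared edge lengths of some base are algebraically independent over $\mathbb{Q}$. A template drawn from any probability density is generic with probability one. Our main result is that every generic template satisfies

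$$N(\mathcal T,n)=O_d\left(n^{\,d/3+O(d/\log^{1/4}d)}\right), \tag{1}$$

while some generic templates have $N(\mathcal T,n)\ge c_d\,n^{\lfloor d/3\rfloor}$ with $c_d>0$. Nothing is assumed about the scene.

Maximizing $N(\mathcal T,n)$ over *all* simplices is the problem of Erdős and Purdy [2], [3]. They conjectured the order $n^{d/2}$ for even $d\ge4$. This order is attained by the Lenz construction, which places the vertices of a regular simplex on mutually orthogonal circles. By (1), in high dimension only a null set of templates comes anywhere near it.

### 1.2 Potential Applications

Exact matching algorithms commonly list the copies of a base and then verify the remaining points [4]. Bound (1) therefore gives a running time, and it does so for a very simple search (Section 6). Since all matches are listed, one can also optimize any efficiently computable score over them, or compute its marginals. The same exponent applies when the scale of the template is unknown.

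### 1.3 Related Literature

The junction tree algorithm of [1] takes time $O(Tn^{d+2})$. McAuley et al. [5] reduced its clique size in the plane. For exact matching, de Rezende and Lee [6] obtained $O(Tn^d)$, and Cabello et al. [7] showed that an exponent linear in $d$ is necessary under a standard complexity assumption.

On the combinatorial side, Agarwal and Sharir [3] derived a recurrence for the number of congruent simplices and solved it in several small dimensions. Frankl and Kupavskii [8] proved the exponent $5d/8+v/8+\xi$, for every $\xi>0$, for simplices with $v$ vertices. Clemen et al. [9] found the asymptotic maximum for regular simplices with at most $d/2$ vertices.

The result closest to ours is Theorem 6 of [8]. It gives $O(n^{(d+2)/3+\xi})$ full-dimensional unit simplices when the unit distance graph of the scene excludes a fixed complete bipartite graph. That hypothesis rules out the Lenz construction. For arbitrary scenes, we know of no earlier bound with leading coefficient below $1/2$ that holds for all generic templates.

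Several of our tools have precedents:

- Lemma 4 combines a cutting with a moment estimate, following Clarkson et al. [10]. Incidence bounds that limit concentration on flats go back to Elekes and Tóth [11].
- Our greedy partition is a geometric form of spread approximation [12], and its nested version imitates the Harder–Narasimhan filtration [13].
- Graphs recording which distance constraints hold automatically appear in [3].
- Conditioning to remove correlations follows [14], and the trace argument in Lemma 8 is that of Welch [15].
- The defect is a variant of Valiant's matrix rigidity [16].

### 1.4 The Proposed Technique

We fix the images of the base points one at a time. Choosing among $n^y$ candidates costs $y$ in the exponent. We show that each such choice lowers a potential by about $3y$, and that the total potential is about $d$.

The factor three has two different sources. First, the candidates may be concentrated on flats of small dimension, as in the Lenz construction. A point moving freely on a circle then occupies two dimensions. Genericity forces it to occupy a third, which is needed to produce the prescribed inner products with the other points.

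Second, the candidates may have no such concentration. Fixing a point then removes one dimension, and an incidence bound shows that the other candidate lists shrink by an amount worth two more.

An arbitrary scene mixes these behaviors at many scales. We separate them by grouping candidates into clusters. We then count the tuples of clusters and the matches inside each tuple, charging both counts to the same $d$ dimensions.

## 2 Point Matching as a Gram Matrix Problem

Let $t_0,\dots,t_m$ be a base, so that $m\le d$, and put $g_{ij}=\langle t_i-t_0,t_j-t_0\rangle$. The matrix $G=(g_{ij})_{1\le i,j\le m}$ is positive definite. For $V\subseteq\{1,\dots,m\}$, a *solution on $V$* is a tuple $(p_j)_{j\in V}$ of vectors in $\mathbb{R}^d$ with

$$\langle p_i,p_j\rangle=g_{ij}\qquad\text{for all } i,j\in V. \tag{2}$$

A match is determined by its restriction to the base. After choosing the image of $t_0$ and moving it to the origin, it remains to count the solutions on $\{1,\dots,m\}$ with entries in the scene.

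We use the parameters

$$\Lambda=\lfloor d^{1/10}\rfloor,\qquad \varepsilon=(\log_2\Lambda)^{-1/4},\qquad \gamma=\frac1{\Lambda d},\qquad k=2\Lambda^2 .$$

Throughout, $d$ exceeds a sufficiently large absolute constant and $n$ is large in terms of $d$. For bounded $d\ge2$, (1) follows from the trivial bound $n^{d+1}$.

Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend only on $d$. We write $X\lesssim Y$ for $X\le(\log n)^{O_d(1)}Y$, and $o_n(1)$ for $O_d(\log\log n/\log n)$. The affine hull of a set $C$ is $\operatorname{aff}C$, and its space of directions is $\operatorname{dir}C$.

Beyond (2), only one property of $G$ matters.

**Definition 1 (defect).** *The defect $\delta$ of the base is the largest nullity of a matrix*

$$G_V-CB^{-1}C^{\top},$$

*where $G_V$ is a principal submatrix of $G$, the matrix $B$ is positive definite (possibly empty), and $B$ and $C$ together have at most $6\varepsilon^2d^2$ nonzero entries.*

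**Lemma 1.** *The positive definite $m\times m$ matrices of defect at least $r$ form a semialgebraic set defined over $\mathbb{Q}$. It is empty or has codimension at least $r(r+1)/2-6\varepsilon^2d^2$. In particular, a generic template has a base with $\delta\le4\varepsilon d$.*

**Proof.** See Appendix A. □

## 3 Counting as Conditioning in a Graphical Model

As in [1], each index $j\in V$ is a variable. Let $P_j$ be its list of possible realizations, where $|P_j|\le n$, and put $y_j=\log_n|P_j|$. For a nonempty set $\Omega\subseteq\prod_jP_j$, we denote its projections to one and two coordinates by $\pi_j\Omega$ and $\pi_{ij}\Omega$.

We call $\Omega$ *balanced* if, for every $j$, each element of $P_j$ is the $j$th entry of $\lesssim|\Omega|/|P_j|$ tuples.

**Lemma 2.**

1. *Every $\Omega$ has a subset of size $\gtrsim|\Omega|$ that is balanced for some lists $P_j'\subseteq\pi_j\Omega$.*
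2. *Let $\Omega$ be balanced and let $i\in V$. Suppose that $|\pi_{ij}\Omega|\lesssim n^{-\phi_j}|P_i||P_j|$ for all $j\ne i$. Then some $p\in P_i$ has a fiber $\Omega_p$, regarded as a set of tuples on $V\setminus\{i\}$, with*

$$|\Omega|\lesssim n^{y_i}|\Omega_p|\qquad\text{and}\qquad|\pi_j\Omega_p|\lesssim n^{y_j-\phi_j}\quad(j\ne i).$$

**Proof.** See Appendix A. □

Passing to this fiber, with its projections as the new lists, is called *conditioning on $i$*. Its *cost* is $y_i$. The choice $\phi_j=0$ is always available.

To *homogenize* a quantity that takes $\lesssim1$ values on $\Omega$, we keep the tuples on which it takes its most frequent value. This leaves the lists unchanged and preserves balance.

All these operations will be applied $O_d(1)$ times. Thus, if every variable is eventually conditioned on, the original $\log_n|\Omega|$ is at most the total cost plus $o_n(1)$.

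## 4 The Model

We now attach to each candidate point a positive semidefinite matrix. It records the directions in which the list is rich at that point, and how rich it is.

### 4.1 Spread Sets and Slope Matrices

**Definition 2 (spread set, greedy partition).** *Let $t>0$. A finite nonempty set $C$ is $t$-spread if every flat of codimension $c$ in $\operatorname{aff}C$ contains at most $n^{-tc}|C|$ of its points. A greedy $t$-partition of $P$ is obtained by repeating the following step. With $P'$ the set of remaining points, choose a flat $K$ maximizing $|P'\cap K|\,n^{-t\dim K}$, and remove $P'\cap K$ as a part.*

By maximality, each part spans the chosen flat and is $t$-spread. A $t$-spread set of dimension $e$ has at least $n^{te}$ points.

Call the positive multiples of $\gamma$ *levels*. Given a list $P$, start with its trivial partition. For $t=\gamma,2\gamma,\dots$, refine each current part by a greedy $t$-partition. All parts are singletons once $t>1$.

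Let $D_t(p)$ be the direction space of the part containing $p$ at level $t$, and let $\Pi_t(p)$ be the orthogonal projection onto it. The *slope matrix* of $p$ is

$$M(p)=\gamma\sum_{t}\Pi_t(p).$$

The spaces $D_t(p)$ decrease with $t$. Hence $D_t(p)$ is spanned by the eigenvectors of $M(p)$ with eigenvalue at least $t$.

**Lemma 3.**

1. *Let $C$ and $C'$ be $t$-spread, and let $g\in\mathbb{R}$. If $q\not\perp\operatorname{dir}C$, at most $n^{-t}|C|$ points $p\in C$ satisfy $\langle p,q\rangle=g$. If the inner product is not identically $g$ on $\operatorname{aff}C\times\operatorname{aff}C'$, it equals $g$ on at most $2n^{-t}|C||C'|$ pairs of $C\times C'$.*
2. *If $\Omega$ is balanced and $\operatorname{tr}M(p_j)=w_j$ for all $p\in\Omega$, then $w_j\ge y_j-\varepsilon$.*
3. *Let $\eta\ge1/d$. Consider a family of parts of one greedy $\eta$-partition that have equal dimension and sizes within a factor of two. One can choose distinct representatives $r(C)\in\operatorname{aff}C$ of these parts so that no set of two or more representatives is $t$-spread for any $t>2\eta$.*

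**Proof.** See Appendix A. □

The representatives need not be scene points. They are used only in the analysis.

### 4.2 Compatibility of Two Lists

Lemma 3(1) gains the spread parameter of only one set. When the two sets interact in many directions, their parameters nearly add.

**Lemma 4.** *Let $C$ be $t$-spread and $C'$ be $t'$-spread, where $0<t'\le t\le kt'$. Suppose that the inner product has rank at least $k^2$ on $\operatorname{dir}C\times\operatorname{dir}C'$. Then, for every $g$, the number of pairs $(p,q)\in C\times C'$ with $\langle p,q\rangle=g$ is*

$$O_d\left(n^{-(1-2/k)(t+t')}\,|C||C'|\right).$$

**Proof.** See Appendix A. □

For points $p\in P$ and $q\in P'$ of two lists, let $\psi(p,q)$ be the largest sum $t+t'$ of two levels for which the inner product has rank at least $k^2$ on $D_t(p)\times D_{t'}(q)$. Put $\psi(p,q)=0$ if there are no such levels.

**Lemma 5.** *Suppose that neither $P$ nor $P'$ has a $t$-spread subset of two or more points with $t>2\Lambda/d$. For all $g$ and $\psi$, the number of pairs with $\langle p,q\rangle=g$ and $\psi(p,q)=\psi$ is $O_d(n^{-(1-2/k)\psi}|P||P'|)$. Moreover, every pair satisfies*

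$$\operatorname{tr}\big(M(p)M(q)\big)\le\frac{\psi(p,q)}4\big(\operatorname{tr}M(p)+\operatorname{tr}M(q)\big)+32\,d^{-6/5}. \tag{3}$$

**Proof.** See Appendix A. □

## 5 Optimality of the Exponent

In this section, we reduce the problem to one with few interactions between clusters, carry out the two counts, and compare the result with a construction.

### 5.1 Reduction to a Sparse Graph

**Definition 3 (clustered system).** *A clustered system consists of a nonempty set $\Omega$ of solutions on $V$, a number $\eta\in[1/d,\Lambda/d]$, and a graph $H$ on $V$. For each $j\in V$, it also includes a number $z_j\in[0,1]$ and a family of parts, called clusters, of a greedy $\eta$-partition of a set of at most $n$ points. We require the following.*

1. *The clusters for $j$ have equal dimension and sizes in $[n^{z_j},2n^{z_j})$. For every $p\in\Omega$, the entry $p_j$ lies in one of them. We denote its affine hull by $F_j(p)$ and its direction space by $L_j(p)$.*
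2. *If $i\neq j$ are nonadjacent, the inner product is identically $g_{ij}$ on $F_i(p)\times F_j(p)$ for every $p\in\Omega$.*
3. *The maximum degree of $H$ is at most $\Delta=\varepsilon^2/\eta$.*
4. *For each $J\subseteq V$, the number $\rho(J)=\dim\sum_{j\in J}L_j(p)$ does not depend on $p\in\Omega$.*

**Lemma 6.** *For every nonempty set $\Omega_0$ of solutions with lists of size at most $n$, there is a clustered system with $|\Omega_0|\le n^{O(\varepsilon d)}|\Omega|$.*

**Proof.** See Appendix A. □

### 5.2 Two Complementary Counts

Fix a clustered system. The first count concerns a single tuple of clusters.

**Lemma 7.** *There are integers $e_j\in\{0,1,2\}$ with*

$$\sum_{j\in J}e_j\le\rho(J)\qquad\text{for all }J\subseteq V, \tag{4}$$

*such that each tuple of clusters contains at most $n^{\alpha+O(\varepsilon d)}$ members of $\Omega$, where*

$$\alpha=\frac13\sum_{j\in V}(1+e_j)z_j .$$

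**Proof.** See Appendix A. □

The second count recovers exactly what the first has spent.

**Lemma 8.** *For any integers $e_j\in\{0,1,2\}$ satisfying (4), with $\alpha$ as above, at most*

$$n^{(d+\delta)/3-\alpha+O(\varepsilon d)}$$

*tuples of clusters contain a member of $\Omega$.*

**Proof.** See Appendix A. □

### 5.3 Upper Bound versus Lower Bound

Multiplying the two counts gives the main result.

**Theorem 1.** *If a template in $\mathbb{R}^d$ has a base of defect $\delta$, then*

$$N(\mathcal T,n)=O_d\left(n^{(d+\delta)/3+O(d/\log^{1/4}d)}\right). \tag{5}$$

*In particular, (1) holds for every generic template. Both bounds also hold for similar copies.*

**Proof.** Choose the image of $t_0$ in $n$ ways. By Lemmas 6, 7, and 8, each choice extends to at most $n^{(d+\delta)/3+O(\varepsilon d)}$ matches. Since $\varepsilon=O(\log^{-1/4}d)$, this proves (5), and Lemma 1 gives (1). The scale of a similar copy is determined by the images of $t_0$ and $t_1$. There are thus at most $n^2$ scales, a factor absorbed by the error term. □

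By Lemma 1, the bases of defect greater than $4\varepsilon d$ lie in a proper algebraic subset. Hence (1) holds on an open dense set of bases of full measure, which includes bases with rational coordinates.

Theorem 1 is also an inverse theorem. A template with $n^{(1/3+c)d}$ matches for arbitrarily large $n$ must have defect at least $3cd-o(d)$.

The leading term of (5) cannot be improved.

**Theorem 2.**

1. *Every simplex with $\lfloor d/3\rfloor+1$ vertices has $N(\mathcal T,n)\ge c_d\,n^{\lfloor d/3\rfloor}$.*
2. *For each integer $r$ with $0\le r\le d/2$, some simplex of defect at most $r+4\varepsilon d$ has $N(\mathcal T,n)\ge c_d\,n^{\lfloor(d+r)/3\rfloor}$.*

**Proof.** See Appendix A. □

## 6 Inference

In the model of [1], the base forms a clique and every other template point is joined to it. Algorithm 1 visits only those assignments to this clique that are consistent so far.

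**Algorithm 1.** Exact Point Pattern Matching in $\mathbb{R}^d$
**Data:** Template $\mathcal T$ with base $t_0,\dots,t_m$; scene $\mathcal S$
**Result:** All matches

1. Assign images to $t_0,\dots,t_m$ by depth-first search. At each node, scan $\mathcal S$ and branch on the points having the required distances to all earlier images.
2. For each complete assignment and each other $t\in\mathcal T$, scan $\mathcal S$ for a point having the required distances to the image of the base.
3. Report the resulting map if all these scans succeed.

**Corollary 1.** *For a generic template with a generic base, and for any scene, Algorithm 1 lists all matches using*

$$O_d\left(T\,n^{\,d/3+O(d/\log^{1/4}d)}\right)$$

*exact arithmetic operations and $O_d(T+n)$ working space.*

**Proof.** An assignment of the base extends to an isometry $\sigma$ on $\operatorname{aff}\mathcal T$. If $q$ passes the test for $t$, the affine function $x\mapsto\|q-x\|^2-\|\sigma(t)-x\|^2$ vanishes on the image of the base. It therefore vanishes at $\sigma(t)$, so $q=\sigma(t)$. This is the rigidity argument of [1], and it proves correctness.

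Every initial segment of the base is generic. Theorem 1 thus bounds the number of search nodes at each depth, and each node takes $O_d(Tn)$ operations. □

By Theorem 2(1), no algorithm that lists all matches of generic templates has a smaller leading coefficient in its exponent.

## 7 Discussion and Future Work

The results have three limitations.

First, they are asymptotic in $d$. The relative error in the exponent decays slowly, and nothing is gained in dimensions two and three. The logarithm comes from the choice of the scale $\eta$ in Lemma 6.

Second, sharpness holds for the class of generic templates and is witnessed by simplices with about $d/3$ vertices. Generic templates of full dimension satisfy the upper bound, but they may have far fewer matches. Algorithm 1 still needs on the order of $n^{\lfloor d/3\rfloor}$ steps on them in the worst case, by Theorem 2(1) applied to an initial segment of the base.

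Third, the lower bound concerns listing. It remains open whether the *existence* of a match can be decided in time $T^{O(1)}n^{d/3+o(d)}$ for templates of large defect. In the Lenz construction, the many matches come from independent choices, which a junction tree adapted to the scene would not need to enumerate.

## 8 Conclusion

The worst-case exponent for counting and listing the matches of generic templates in $\mathbb{R}^d$ is $(1/3+o(1))d$. Larger leading coefficients require an algebraic degeneracy of the template. The defect quantifies that degeneracy sharply, all the way up to the Lenz exponent $d/2$.

## Appendix A

**Proof of Lemma 1.** The diagonal entries of $B$ are nonzero, so its order is bounded. There are therefore finitely many choices of $V$ and of the supports of $B$ and $C$.

For each choice, the matrices in question satisfy $G_V=N+CB^{-1}C^\top$ with $N$ symmetric of nullity at least $r$. This condition is semialgebraic over $\mathbb{Q}$. Such matrices $N$ have codimension $r(r+1)/2$, while $B$ and $C$ contribute at most $6\varepsilon^2d^2$ parameters. This gives the stated codimension.

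For $r=\lceil4\varepsilon d\rceil$, the codimension is positive, so the set lies in a hypersurface defined over $\mathbb{Q}$. The entries of $G$ are obtained from the squared edge lengths by an invertible rational linear map. A generic base therefore avoids this hypersurface. □

**Proof of Lemma 2.** For each $j$, group the points of $\pi_j\Omega$ into dyadic classes according to the number of tuples containing them. Some choice of one class $P'_j$ for each $j$ retains $\gtrsim|\Omega|$ tuples. If the counts in $P_j'$ lie in $[b,2b)$, then $b|P_j'|\le|\Omega|$. This proves part 1.

For part 2, let each point of $P_i$ occur in at most $\kappa|\Omega|/|P_i|$ tuples, where $\kappa\lesssim1$. Call $p$ *heavy* if, for some $j\neq i$,

$$|\pi_j\Omega_p|>2d\kappa\,|\pi_{ij}\Omega|/|P_i|.$$

At most $|P_i|/(2\kappa)$ points are heavy, and they account for at most half of $\Omega$. Take the largest fiber among the other points. □

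**Proof of Lemma 3.** *Part 1.* The first equation defines an empty or proper subflat of $\operatorname{aff}C$, so spreadness applies.

For the second assertion, consider the points $q\in\operatorname{aff}C'$ for which $\langle\cdot,q\rangle$ is identically $g$ on $\operatorname{aff}C$. They form an empty or proper subflat, which contains at most $n^{-t}|C'|$ points of $C'$. Every other $q$ has at most $n^{-t}|C|$ partners.

*Part 2.* Suppose that a part of dimension $h$ is refined at level $t$. A child of dimension $h'$ takes at least a fraction $n^{-t(h-h')}$ of the remaining points, because the hull of the parent was an eligible flat. There are thus at most $1+n^{t(h-h')}\ln n$ children of dimension $h'$.

Put $h_0=\dim\operatorname{aff}P_j$. It follows that the number of points with a prescribed sequence of dimensions $h_t=\dim D_t(p)$ is

$$\lesssim n^{\sum_{t}t(h_{t-\gamma}-h_t)}=n^{\gamma h_0+\operatorname{tr}M(p)}.$$

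There are $O_d(1)$ such sequences, and balance gives $|\pi_j\Omega|\gtrsim|P_j|$. Therefore $y_j\le w_j+1/\Lambda+o_n(1)\le w_j+\varepsilon$.

*Part 3.* Suppose that a flat of dimension $e$ contains $h\geq1$ members of the family, and let $C$ be the first of them to be removed. At that moment, the flat contained at least $h|C|/2$ remaining points. The greedy rule gives $\frac12h|C|n^{-\eta e}\le|C|$, so $h\le2n^{\eta e}$.

Choose the representatives so that the affine rank of each subfamily is as large as possible. These are finitely many nonempty Zariski-open conditions on the product of the hulls, so they can be met simultaneously. Different parts have different hulls, and hence the representatives are distinct.

Let a set $R$ of representatives span a flat $K$ of dimension $e\ge1$, and choose an affine basis of $K$ from $R$. If $r(C)\in R$ is outside this basis, then $\operatorname{aff}C\subseteq K$. Otherwise, moving $r(C)$ would increase the rank. Consequently,

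$$|R|\le2n^{\eta e}+e+1\le n^{2\eta e}.$$

If $R$ is $t$-spread, then $|R|\ge n^{te}$, and so $t\le2\eta$. □

**Proof of Lemma 4.** We use the weighted cutting lemma [17], [18] in the following form.

> Given finitely many hyperplanes in $\mathbb{R}^s$ with nonnegative weights of total at most one, and $R\ge1$, one can cover $\mathbb{R}^s$ by $O_s(R^s)$ relatively open, possibly unbounded simplices, each crossed by hyperplanes of total weight at most $1/R$.

Here, *crossing* means meeting without containing. Cells of all dimensions are included, since a hyperplane crossing a face of a simplex also crosses its interior.

Map $q\in\operatorname{aff}C'$ to the affine function $\langle\cdot,q\rangle-g$ on $\operatorname{aff}C$. The image is an affine space $X$ of dimension $s$, where $k^2\le s\le d$. Let $\lambda$ be the image of the uniform probability measure on $C'$. By spreadness, every flat in $X$ of dimension at most $k-1$ has measure at most

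$$\beta=n^{-t'(s-k+1)}.$$

Let $p$ be uniform on $C$, and let $h_p\subseteq X$ be the set of functions vanishing at $p$. We must bound $\mathbb E\,\lambda(h_p)$.

Any $k+1$ affinely independent members of $X$ span a linear space of dimension at least $k$. If they have a common zero, then their linear parts also have rank at least $k$. Thus

$$\Pr[\,h_p\text{ contains }k+1\text{ given affinely independent points}\,]\le n^{-tk}. \tag{6}$$

Apply the cutting lemma, with $R=n^{(1-2/k)t'}$, to those $h_p$ that are hyperplanes, each with weight $1/|C|$. Assign each point of the support of $\lambda$ to one cell containing it. Let $\lambda_A$ be the mass assigned to the cell $A$, and let $b_A(p)$ be the part of that mass lying on $h_p$.

Draw $k+1$ independent samples from $\lambda$. For fixed $p$, consider the event that all are assigned to $A$, all lie on $h_p$, and they are affinely independent. Its probability is at least $(b_A(p)-\beta)_+^{k+1}$. Averaging over $p$ and using (6), we obtain

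$$\mathbb E\,(b_A-\beta)_+^{k+1}\le\lambda_A^{k+1}n^{-tk}.$$

If $b_A(p)>\beta$, then $\dim A\ge k$, and $h_p$ crosses or contains $A$. By (6), this has probability at most $1/R+n^{-tk}\le2/R$. Hölder's inequality now gives

$$\mathbb E\,(b_A-\beta)_+\le2\lambda_A\,(Rn^t)^{-k/(k+1)}.$$

Summing over the cells,

$$\mathbb E\,\lambda(h_p)\le O_d(R^s\beta)+2(Rn^t)^{-k/(k+1)}.$$

Since $s\ge k^2$ and $t\le kt'$, we have

$$R^s\beta=n^{-t'(2s/k-k+1)}\le n^{-t'(k+1)}\le n^{-(t+t')}.$$

Since $t'\le t$, we have $Rn^t\ge n^{(1-1/k)(t+t')}$. Finally, $(1-1/k)k/(k+1)\ge1-2/k$. □

**Proof of Lemma 5.** Only the levels $\gamma,\dots,k\gamma=2\Lambda/d$ can have nonzero direction spaces. Any two of them have ratio at most $k$.

The counting assertion is trivial for $\psi=0$. Otherwise, sum Lemma 4 over the levels with $t+t'=\psi$ and over the pairs of parts satisfying its rank condition, exchanging the two lists when $t<t'$.

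For (3), write $\psi=\psi(p,q)$. Take orthonormal eigenbases $(u_a)$ and $(u'_b)$ of the two slope matrices, with eigenvalues $\mu_a$ and $\mu'_b$. The array $c_{ab}=\langle u_a,u'_b\rangle^2$ is doubly stochastic, and

$$\operatorname{tr}\big(M(p)M(q)\big)=\sum_{a,b}c_{ab}\,\mu_a\mu'_b .$$

If $\mu_a+\mu_b'\le\psi$, then $\mu_a\mu_b'\le\psi(\mu_a+\mu_b')/4$. These terms contribute at most the first term on the right of (3).

To handle the other nonzero terms, fix the value $t$ of $\mu_a$. Let $t'$ be the least level with $t+t'>\psi$. The corresponding coefficients $c_{ab}$ sum to at most

$$\operatorname{tr}\big(\Pi_t(p)\Pi_{t'}(q)\big)\le\operatorname{rank}\big(\Pi_t(p)\Pi_{t'}(q)\big)<k^2,$$

by the definition of $\psi$. There are at most $k$ values of $t$. These terms therefore contribute at most $k^3(k\gamma)^2=32\Lambda^8/d^2\le32d^{-6/5}$. □

**Proof of Lemma 6.** Let $E$ consist of the numbers $2^a/d$ for integers $0\le a\le\log_2\Lambda$. Then $|E|\ge\varepsilon^{-4}$. We repeat the following round.

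Balance the current set of solutions. For each $\eta\in E$, take a greedy $\eta$-partition of every list. Each solution defines a graph $H_\eta$, in which distinct $i$ and $j$ are adjacent if the inner product is not identically $g_{ij}$ on the product of the hulls of their parts. Homogenize all these graphs.

Let $\phi_{ij}$ be the largest $\eta\in E$ for which $ij$ is an edge of $H_\eta$, or zero if there is none. Lemma 3(1) gives

$$|\pi_{ij}\Omega|\le2n^{-\phi_{ij}}|P_i||P_j|.$$

If $\sum_j\phi_{ij}>1/\varepsilon$ for some $i$, condition on that $i$ and start a new round. The cost is at most one, and $\sum_jy_j$ falls by at least $1/\varepsilon-o_n(1)$. This sum starts at no more than $d$, so the total cost of these rounds is at most $\varepsilon d+1$.

In the last round, $\sum_j\phi_{ij}\le1/\varepsilon$ for all $i$. Since $E$ is dyadic,

$$\sum_{\eta\in E}\sum_i\eta\deg_{H_\eta}(i)\le2\sum_{i,j}\phi_{ij}\le2d/\varepsilon .$$

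Choose $\eta$ with $\sum_i\eta\deg_{H_\eta}(i)\le2\varepsilon^3d$. At most $2\varepsilon d$ vertices have degree greater than $\varepsilon^2/\eta$. Remove each of them by passing to a largest fiber, which loses a factor of at most $n$. Keep the partitions of the other lists unchanged, and let $H$ be the induced graph.

Finally, homogenize the dimensions of the parts, their dyadic size classes, and the function $\rho$. The parts of the selected dimensions and size classes are the clusters. □

**Proof of Lemma 7.** We first prove a bound for any set of solutions, and then apply it to pieces of clusters.

*A bound in terms of spans.* For lists $P_j$ with $y_j=\log_n|P_j|$, put

$$W(u)=\sum_{j:\,y_j>u}\operatorname{dir}P_j,\qquad\Phi=\sum_jy_j+\int_0^\infty\dim W(u)\,du .$$

We claim that the number of solutions is at most

$$n^{\Phi/3+O(\varepsilon d)}. \tag{7}$$

The potential $\Phi$ is nonnegative and does not increase when lists shrink. For fixed direction spaces, it is $O_d(1)$-Lipschitz in the $y_j$. It suffices to find a conditioning step of some cost $y$ that lowers $\Phi$ by at least $3y-\varepsilon-o_n(1)$.

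Balance the solutions. Each list now lies on a sphere centered at the origin, by (2). Choose $i$ with $y=y_i$ maximal. If $y=0$, any conditioning step will do, so suppose that $y>0$.

Construct the slope matrices of $P_i$. For $j\ne i$, let $\phi_j$ be the largest level $t$ with $p_j\not\perp D_t(p_i)$, or zero if there is none. Homogenize the $\phi_j$ and $\operatorname{tr}M(p_i)$. By Lemma 3(1), we may condition on $i$ with these $\phi_j$.

Let $p$ be the selected point. Write $D_t=D_t(p)$, extended to real $t>0$ by rounding $t$ up to a level. Let $\mu$ be the largest level with $D_\mu\ne0$, or zero if there is none. Then $\phi_j\le\mu$ for all $j$, and Lemma 3(2) gives

$$\int_0^\mu\dim D_t\,dt=\operatorname{tr}M(p)\ge y-\varepsilon .$$

A line meets a sphere in at most $2<n^\gamma$ points. Hence, if $\mu>0$, then $\dim D_\mu\ge2$ and $n^{2\mu}\le|P_i|$. In all cases, $2\mu\le y$.

The direction space of the new $j$th list is orthogonal to $p$, and also to $D_t$ for every $t>\phi_j$. Up to an error $o_n(1)$, we may bound the new potential by using the values $y_j-\phi_j$. Let $W'(u)\subseteq W(u)$ be the spans formed from these values and the new direction spaces.

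Take $0<t<y$. Every index contributing to $W'(y-t)$ has $\phi_j<t$, so $W'(y-t)$ is orthogonal to $D_t$ and to $p$. On the other hand, $W(y-t)$ contains $\operatorname{dir}P_i$, which contains $D_t$. Also, $\operatorname{dir}P_i\not\perp p$, because $\langle p,p'-p\rangle<0$ for any other $p'\in P_i$. Thus the dimension at $u=y-t$ drops by at least $\max(\dim D_t,1)$. There are two cases.

- Suppose that $\mu=0$, or that $\phi_j=\mu$ for some $j$. The integral drops by at least $(y-\varepsilon)+(y-\mu)$, and $\sum_jy_j$ drops by at least $y+\mu$.
- Otherwise, every new direction space is orthogonal to $D_\mu$, which has dimension at least two. The integral drops by at least $(y-\varepsilon)+2(y-\mu)\ge2y-\varepsilon$, and $\sum_jy_j$ drops by at least $y$.

This proves (7).

*Choice of the weights.* Let

$$\mathcal P=\Big\{e\in\mathbb{R}_{\ge0}^V:\ \sum_{j\in J}e_j\le\rho(J)\text{ for all }J\subseteq V\Big\}.$$

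The function $\rho$ is integer-valued, monotone, and submodular, with $\rho(\emptyset)=0$. By Edmonds' theorems on polymatroids [19], the polytope $\mathcal P\cap[0,2]^V$ has integer vertices, and for every $x\ge0$,

$$\int_0^\infty\rho(\{j:x_j>u\})\,du=\max_{e\in\mathcal P}\sum_je_jx_j .$$

Fix a tuple of clusters and numbers $0\le x_j\le z_j$. Split the $j$th cluster into $O(n^{z_j-x_j})$ pieces of size at most $n^{x_j}$, and apply (7) to each tuple of pieces. Up to $O(\varepsilon d)$, three times the resulting exponent is at most

$$\max_{e\in\mathcal P}\sum_j\big[(1+e_j)x_j+3(z_j-x_j)\big].$$

By the minimax theorem, the minimum of this expression over $x$ is

$$\max_{e\in\mathcal P}\sum_j\big(1+\min(e_j,2)\big)z_j .$$

Since $\mathcal P$ is closed under decreasing coordinates, this maximum is attained at a vertex of $\mathcal P\cap[0,2]^V$. That vertex is integral, and it can be chosen to depend only on $\rho$ and the $z_j$. □

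**Proof of Lemma 8.** Put $a_j=1+e_j$ and $a(J)=\sum_{j\in J}a_j$.

*Dimensions occupied by the clusters.* Rado's theorem [20] states that one can select $e_j$ vectors from each of a family of subspaces, all linearly independent, provided every subfamily $J$ spans at least $\sum_{j\in J}e_j$ dimensions. Given $p\in\Omega$, condition (4) allows such a selection from the spaces $L_j(p)$. Let $\mathcal B_j$ consist of $p_j$ and the $e_j$ vectors selected for $j$.

The Gram matrix of all these vectors has the form

$$\begin{pmatrix}G_V&C\\C^\top&B\end{pmatrix},$$

where $B$ is positive definite of order at most $d$. If $i\ne j$ are nonadjacent, Definition 3(2) shows that $L_i(p)$ is orthogonal to $p_j$ and to $L_j(p)$. Thus $B$ and $C$ together have at most $3d(\Delta+1)\le6\varepsilon^2d^2$ nonzero entries.

The nullity of this Gram matrix equals that of its Schur complement $G_V-CB^{-1}C^\top$, which is at most $\delta$. Consequently,

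$$\dim\operatorname{span}\bigcup_{j\in J}\mathcal B_j\ge a(J)-\delta\qquad\text{for all }J\subseteq V. \tag{8}$$

In particular, $\nu=d+\delta-a(V)$ is nonnegative.

*The potential.* Replace each cluster by its representative from Lemma 3(3). We must count the resulting tuples $(r_j)$. They satisfy $\langle r_i,r_j\rangle=g_{ij}$ for nonadjacent $i\neq j$. Initially, the lists of representatives have $y_j\le1-z_j$.

Define the convex function

$$f(x)=\begin{cases}0,&x\le0,\\x^2/\varepsilon,&0\le x\le\varepsilon,\\2x-\varepsilon,&x\ge\varepsilon.\end{cases}$$

It satisfies $0\le f'\le2$, $f(x)\ge2x-\varepsilon$, and

$$f(x-\phi)\le f(x)-f'(x)\phi+\phi^2/\varepsilon. \tag{9}$$

Let $J$ be the set of indices already conditioned on, and let $U=V\setminus J$. Put

$$\Psi=\sum_{j\in U}a_jy_j+\min_{u\ge0}\Big(\nu u+\sum_{j\in U}f(y_j-u)\Big).$$

This potential is nonnegative, nondecreasing in each $y_j$, and $O_d(1)$-Lipschitz. Taking $u=1$ shows that its initial value is at most

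$$\sum_ja_j(1-z_j)+\nu=d+\delta-3\alpha .$$

It is therefore enough to find, whenever $U\ne\emptyset$, a conditioning step on some $i$ that lowers $\Psi$ by at least $3y_i-O(\varepsilon)$.

Balance the current tuples and construct the slope matrices of the current lists. By Lemma 3(3), these matrices have operator norm at most $2\eta\le2\Lambda/d$, and Lemma 5 applies. Homogenize $w_j=\operatorname{tr}M(r_j)$ for $j\in U$, and $\psi_{ij}=\psi(r_i,r_j)$ for distinct nonadjacent $i,j\in U$. For equal or adjacent indices, set $\psi_{ij}=0$.

Let $u$ attain the minimum in $\Psi$. Two cases are immediate.

- If $u=0$, conditioning on any $i$ lowers $\Psi$ by at least $y_i+f(y_i)\ge3y_i-\varepsilon$.
- If some $w_i<\varepsilon$, then $y_i\le2\varepsilon$ by Lemma 3(2), and we condition on that $i$.

Suppose now that $u>0$ and that all $w_j\ge\varepsilon$. Put

$$\theta_j=a_j+f'(y_j-u)\in[1,5],\qquad\Theta=\sum_{j\in U}\theta_j .$$

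Stationarity in $u$ gives $\sum_{j\in U}f'(y_j-u)=\nu$. Hence $\Theta=d+\delta-a(J)$.

*A lower bound for a trace.* Take any current tuple $(r_j)_{j\in U}$. Together with the representatives already fixed, it comes from some $p\in\Omega$. Form the families $\mathcal B_j$ for this $p$, and let $\Pi$ project onto the orthogonal complement of $\bigcup_{i\in J}\mathcal B_i$. By (8), $\operatorname{rank}\Pi\le\Theta$. Write

$$M_j=M(r_j),\qquad A=\sum_{j\in U}\frac{\theta_j}{w_j}M_j .$$

Suppose that $i\in J$ is not adjacent to $j\in U$. Every point of the current $j$th list has inner product $g_{ij}$ with every point of $F_i(p)$. Differences of points in that list are therefore orthogonal to $\mathcal B_i$, so $M_j$ annihilates $\mathcal B_i$.

The neighbors of $j$ contribute at most $3\Delta$ further vectors. It follows that

$$\operatorname{tr}\big((I-\Pi)M_j\big)\le3\Delta\cdot2\eta=6\varepsilon^2\le6\varepsilon w_j .$$

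Thus $\operatorname{tr}(\Pi A)\ge(1-6\varepsilon)\Theta$. The Cauchy–Schwarz inequality gives $(\operatorname{tr}\Pi A)^2\le\operatorname{rank}\Pi\cdot\operatorname{tr}(A^2)$, and so

$$\operatorname{tr}(A^2)\ge(1-12\varepsilon)\Theta. \tag{10}$$

*An upper bound for the same trace.* Expand

$$\operatorname{tr}(A^2)=\sum_{i,j\in U}\frac{\theta_i\theta_j}{w_iw_j}\operatorname{tr}(M_iM_j).$$

Since $\operatorname{tr}(M_iM_j)\le2\eta w_i$, each term is at most $10\eta\theta_i/\varepsilon$. For each $i$, at most $\Delta+1\le2\varepsilon^2/\eta$ indices $j$ are equal or adjacent to it. Such pairs contribute at most $20\varepsilon\Theta$.

Apply (3) to all other pairs. As $\Theta\le5d$, its additive errors contribute at most $32d^{-6/5}\Theta^2/\varepsilon^2\le\varepsilon\Theta$. Using the symmetry of $\psi_{ij}$, we obtain

$$\operatorname{tr}(A^2)\le\frac12\sum_{i\in U}\frac{\theta_i}{w_i}\sum_{j\in U}\theta_j\psi_{ij}+21\varepsilon\Theta .$$

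Comparison with (10) yields an index $i$ with

$$\sum_{j\in U}\theta_j\psi_{ij}\ge2(1-33\varepsilon)w_i\ge2y_i-O(\varepsilon). \tag{11}$$

The last inequality uses Lemma 3(2) and $y_i\le1$.

*The conditioning step.* By Lemma 5, we may condition on this $i$ with $\phi_j=(1-2/k)\psi_{ij}$. We have $2/k\le\varepsilon$. Also $\phi_j\le4\Lambda/d$, so $\sum_j\phi_j^2/\varepsilon\le\varepsilon$.

Bound the new potential from above by using the old value of $u$. By (9) and (11), the decrease in $\Psi$ is at least

$$y_i+\sum_{j\ne i}\theta_j\phi_j-\varepsilon-o_n(1)\ge3y_i-O(\varepsilon).$$

There are at most $d$ steps. Their total cost is therefore at most $(d+\delta)/3-\alpha+O(\varepsilon d)$. □

**Proof of Theorem 2.** We add offsets to the Lenz construction. Suppose that $G=G_0+\lambda I$, where $\lambda>0$, the matrix $G_0$ is positive semidefinite of rank $m-r$, and $3m-r\le d$.

Realize $G_0$ by vectors $o_1,\dots,o_m$ in a subspace of dimension $m-r$. Choose $m$ mutually orthogonal planes that are also orthogonal to this subspace. In the $j$th plane, take $\lfloor(n-1)/m\rfloor$ vectors of length $\sqrt\lambda$ and translate them by $o_j$. Add the origin, and pad the scene to $n$ points.

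Every choice of one point from each circle has Gram matrix $G$. Together with the origin, it forms a match. There are thus at least $c_dn^m$ matches.

For part 1, take $m=\lfloor d/3\rfloor$, $r=0$, and $\lambda$ smaller than the least eigenvalue of $G$.

For part 2, take $m=\lfloor(d+r)/3\rfloor\ge r$ and $\lambda=1$. The eligible matrices $G$ form a semialgebraic set of codimension $r(r+1)/2$. By Lemma 1, the set of matrices with defect at least $r+\lceil4\varepsilon d\rceil$ is empty or has strictly larger codimension. Some eligible matrix therefore has defect at most $r+4\varepsilon d$. □
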